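# Lower Bounds for Wasserstein-Stable Online-to-Batch Conversion using Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Mukherjee and Sethi bound the generalization error on mixing data by the regret and the movement of a Wasserstein-stable online learner. We show that this stability requirement costs a polynomial factor, even for one ReLU neuron on the Euclidean unit ball. With $n$ rounds, dimension $d$ and stability parameter $\kappa$, the optimal average regret is
$$\frac1{\sqrt n}+\min\Big\{1,\frac1{\sqrt{\kappa n}},\frac{\sqrt d}{\kappa n}\Big\}$$
up to logarithmic factors. The same formula holds for two-layer ReLU networks of every width, up to a factor $n^{o(1)}$. Consequently, in high dimension no worst-case regret guarantee brings their bound below $n^{-1/3-o(1)}$, although the true error is $\tilde O(n^{-1/2})$. The formula also gives the optimal excess risk of Wasserstein-stable batch learners on i.i.d. data. The lower bounds are proved by writing local decoders of error-correcting codes as averages of ReLU losses.

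## 1 Introduction

An offline (or batch) learner turns a training set into a hypothesis, and its generalization error is the gap between the test loss and the training loss of that hypothesis. Online-to-Batch conversion [2, 3] bounds this gap by the regret of an auxiliary online learner. The online learner appears only in the analysis, so on i.i.d. data one may use whichever has the least regret.

Chatterjee, Mukherjee and Sethi [1] extended the method to mixing data. They require the online learner to be *Wasserstein-stable*: its distributions in consecutive rounds must be within Wasserstein distance $\kappa$. Apart from a mixing coefficient at lag $\tau+1$ and lower-order terms, their bound has the form
$$\frac{\text{regret}}{n}+O(\tau\kappa).$$
They regard the requirement as harmless, because exponential weights satisfies it, and they propose instantiating the bound with other online learners.

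We determine how much the best choice of learner can give for the simplest neural models. For convex Lipschitz costs on a Euclidean ball, gradient descent attains average regret $O(1/\sqrt n+1/(\kappa n))$ with steps of length at most $\kappa$ [6]. Taking $\kappa=n^{-1/2}$ then loses nothing. We show that a single ReLU changes the exponent.

### 1.1 Main Results

We study a ReLU neuron and a two-layer ReLU network, with bounded weights, the hinge loss, and the Euclidean metric on the weights. Define
$$r(n,d,\kappa):=\frac1{\sqrt n}+\min\Big\{1,\frac1{\sqrt{\kappa n}},\frac{\sqrt d}{\kappa n}\Big\}.$$
The informal statements below ignore powers of $\log n$ for the neuron and factors $n^{o(1)}$ for networks. The first gives the whole trade-off between stability and accuracy.

**Theorem (Informal).** *The optimal average regret of a $\kappa$-Wasserstein-stable online learner is $r(n,d,\kappa)$. So is the optimal excess risk of a $\kappa$-Wasserstein-stable offline learner.*

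For example, when $d\ge n$, a learner with the optimal rate must move by an almost constant distance in response to a single example. The second result gives the limit of the framework of [1].

**Theorem (Informal).** *The best bound that [1] yields at lag $\tau\geq1$ from a worst-case regret guarantee is*
$$\min\big\{(\tau/n)^{1/3},\ d^{1/4}\sqrt{\tau/n}\big\}$$
*plus the mixing term. The expected generalization error of every offline learner is at most $\sqrt{\tau/n}$ plus the mixing term.*

### 1.2 Overview of Proof Techniques

Suppose the adversary reveals $K$ random signs, one per phase, and that agreeing with the current sign earns about $K^{-1/2}$ per round. With linear costs the best unit vector stores each sign in one coordinate. The learner can follow by moving $K^{-1/2}$ per phase, so it moves only $\sqrt K$ in total.

We make each phase cost the learner almost a unit of movement. To do so, we let the best hypothesis store the signs in a locally decodable code. The decoder of a sign computes the parity of a few random coordinates. A parity is a piecewise linear function of a sum, and hence a short combination of ReLUs. The decoder's queries are spread evenly, so its average answer can be reversed only by changing many coordinates. A learner whose total movement is much less than $K$ therefore loses about $K^{-1/2}$ per round.

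Reed–Muller codes carry out this plan for networks, with a loss of $n^{o(1)}$. For a single neuron we reduce the loss to a power of $\log n$. The learner then has no negative output weights, so the decoder may penalize words that fail a local test. This permits *relaxed* local decoding, for which much better codes are known.

For the upper bound, we follow the regularized leader, using relative entropies smoothed by Gaussians at all dyadic scales.

### 1.3 Organization

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 draws the consequences for generalization bounds, and Section 7 lists open questions.

## 2 Related Works

**Dependent data.** Agarwal and Duchi [4] used stable online learners on mixing data. Abélès, Clerico and Neu [5] obtain a conversion that uses delayed feedback in place of stability. Our lower bound does not apply to their method.

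**Limited movement.** Lower bounds for learners that *switch* rarely appear in [7, 8, 9]. We borrow from them the device of holding a random cost fixed over a block of rounds. For convex costs and $s$ switches, Agarwal et al. [10] obtain regret $\tilde O(\sqrt n+n\sqrt d/s)$. Regret $n/\sqrt s$ is known to be necessary against an adversary who sees the learner's action [11], and regret of order $n^{2/3}$ for bandits with switching costs [12]. These results charge a full unit for every change of action. Our learner pays only for distance, has full information, and faces an oblivious adversary. For ReLU models in this setting we know of no earlier lower bound polynomially larger than the convex one.

**Offline stability.** Stability implies generalization [13], and a Wasserstein version appears in [14]. The parameter-stability analyses of shallow networks in [16, 17, 18] assume smooth activations. Obstacles caused by nonsmoothness are known for particular gradient methods [15] and for smoothness-based arguments [21]. Ours hold for all algorithms. Trade-offs between stability and accuracy are studied in [19] for convex optimization and in [20] for estimation. Our offline reduction uses a coupling of samples, as in [20].

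**Tools.** Without stability, regret $\tilde O(\sqrt n)$ for our models follows from sequential complexity bounds [22]. The smoothed relative entropy at one scale was used by Lugosi and Neu [23]. Summing over scales is a form of chaining (compare [24]), and our subsampling step comes from label-efficient prediction [25]. Local decoding of Reed–Muller codes is classical [26], and its relation to functions with evenly spread influences is studied in [27]. The nested code of Lemma 6 adapts the relaxed locally correctable codes of Kumar and Mon [28], in the expander form due to Cohen and Yankovitz [29]. The coding ideas are theirs; our contribution is their use as obstructions to stable learning.

## 3 Notation and Preliminaries

We write $\langle P,f\rangle$ for the mean of $f$ under $P$, and $v_+=\max\{v,0\}$. Norms are Euclidean unless marked, and $\mathbb B$ is the unit ball of $\mathbb R^d$. The symbols $C$, $\lesssim$ and $\gtrsim$ refer to absolute constants. Throughout, $n\ge3$.

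### 3.1 Standard Inequalities

Let $W$ be the Wasserstein distance of order one. We use the following facts.

- If $f$ is $\lambda$-Lipschitz, then $|\langle P-Q,f\rangle|\le\lambda W(P,Q)$. On a space of diameter $R$, we have $W\le R\,d_{\rm TV}$.
- Pinsker's inequality: $\mathrm{KL}(P\|Q)\ge2d_{\rm TV}(P,Q)^2$.
- A sum of $m$ independent uniform signs has expected absolute value at least $\sqrt{m/3}$.
- A subset of $\{\pm1\}^N$ of size at least $2^{N/2}$ realizes all sign patterns on some set of at least $N/10$ coordinates. This follows from the Sauer–Shelah lemma, since $\sum_{i\le N/10}\binom Ni\le2^{0.47N}$.

### 3.2 Problem Setup

The instance space is $\mathcal Z=\mathbb B\times\{\pm1\}$. We consider two hypothesis spaces.

- **Neuron.** $\mathcal H=\mathbb B$, and $F_w(x)=(w\cdot x)_+$.
- **Network of width $k\ge1$.** $\mathcal H$ consists of all $h=(a_i,w_i)_{i\le k}\in(\mathbb R\times\mathbb R^d)^k$ with $\|h\|^2\le2$, and $F_h(x)=\sum_ia_i(w_i\cdot x)_+$.

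In a network $\sum_i|a_i|\|w_i\|\le1$, so $|F_h|\le1$ in both models. The loss is
$$\ell(h,(x,y))=1-yF_h(x),$$
which on this range equals both the hinge loss and the absolute loss. Each $\mathcal H$ is a Euclidean ball of diameter less than $3$. The loss is Lipschitz in $z$, and it is $G_{\mathcal H}$-Lipschitz in $h$, with $G_{\mathcal H}=1$ for the neuron and $G_{\mathcal H}=\sqrt2$ for networks. Thus the assumptions of [1] hold with absolute constants.

An offline learner $A$ maps a sample $S_n=(Z_1,\dots,Z_n)$ to a distribution $A(S_n)$ on $\mathcal H$. For a distribution $\mathcal D$ on $\mathcal Z$, let $\ell_{\mathcal D}(h)=\mathbb E_{Z\sim\mathcal D}\ell(h,Z)$. The worst-case excess risk of $A$ is
$$\mathrm{err}(A):=\sup_{\mathcal D}\Big\{\mathbb E_{S_n\sim\mathcal D^n}\langle A(S_n),\ell_{\mathcal D}\rangle-\min_h\ell_{\mathcal D}(h)\Big\}.$$

### 3.3 The Online-to-Batch Framework

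Fix $\mathcal D$. In round $t$ of the generalization game, an online learner $\mathcal L$ chooses a distribution $P_t$ on $\mathcal H$ as a function of $z_1,\dots,z_{t-1}$. It pays $\langle P_t,c_t\rangle$, where $c_t(h)=\ell(h,z_t)-\ell_{\mathcal D}(h)$. Its worst-case average regret is
$$\mathrm{err}(\mathcal L):=\frac1n\sup_{z_1,\dots,z_n}\ \sup_{h\in\mathcal H}\ \sum_{t=1}^n\big(\langle P_t,c_t\rangle-c_t(h)\big).$$
We call $\mathcal D$ *balanced* if its label is a uniform sign independent of $x$. In that case $c_t(h)=-y_tF_h(x_t)$.

**Definition 1 (Wasserstein stability).** An online learner is $\kappa$-stable if always $W(P_t,P_{t+1})\le\kappa$. An offline learner is $\kappa$-stable if $W(A(S_n),A(S_n'))\le\kappa$ whenever the samples differ in one position.

For a process $(Z_t)$, define
$$\beta(j)=\sup_t2\,\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(Z_{t+j}\mid Z_1,\dots,Z_t),\mathcal D\big).$$
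The generalization error of $A$ is $\overline{\rm gen}(A,S_n)=-\frac1n\sum_t\langle A(S_n),c_t\rangle$. Suppose that $W(P_t,P_{t+1})\le\kappa(t)$ for a non-increasing sequence $\kappa(t)$. Theorem 1 of [1] states that, for a lag $\tau=o(n)$,
$$\mathbb E\,\overline{\rm gen}(A,S_n)\le\frac{\mathbb E[\text{regret}]}n+\frac{2\tau G_{\mathcal H}}n\sum_{t=1}^n\kappa(t)+O\Big(\frac\tau n+\beta(\tau+1)\Big).\tag{1}$$
Here the regret is measured against $A(S_n)$. The high-probability bound of [1] has the same regret and stability terms.

## 4 Lower Bounds for Wasserstein-Stable Learners

For a sufficiently large $C$, let
$$\Gamma_n=C\log^5n\quad\text{(neuron)},\qquad\Gamma_n=\exp\big(C\sqrt{\log n}\,\log\log n\big)\quad\text{(network)}.$$

**Theorem 1 (Lower bound).** *Consider either model, with any dimension and width, and let $\kappa>0$.*

1. *If $\mathcal D$ is balanced, every online learner with $\sum_{t\le n}W(P_t,P_{t+1})\le\kappa n$ on all sequences has $\mathrm{err}(\mathcal L)\ge r(n,d,\kappa)/\Gamma_n$.*
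2. *Every $\kappa$-stable offline learner has $\mathrm{err}(A)\ge r(n,d,\kappa)/\Gamma_n$.*

We reduce both parts to the construction of one object, and then construct it for each model.

### 4.1 Reduction to Test Families

We call $yF_h(x)$ the *gain* of $h$ on $(x,y)$.

**Definition 2.** A *$(K,\gamma,\lambda)$-test family* consists of distributions $\mu_{j,\xi}$ on $\mathcal Z$, $\lambda$-Lipschitz functions $f_j$ on $\mathcal H$, and hypotheses $h_s$. They are indexed by $j\in[K]$, $\xi\in\{\pm1\}$ and $s\in\{\pm1\}^K$. The expected gains $g_{j,\xi}(h)=\mathbb E_{\mu_{j,\xi}}[yF_h(x)]$ must satisfy
$$g_{j,\xi}(h)\le\xi f_j(h)\quad\text{for all }h,\qquad\qquad g_{j,\xi}(h_s)=\gamma\,\xi s_j.$$

**Lemma 2.** *Every offline learner, and every online learner in the balanced game, has $\mathrm{err}\gtrsim n^{-1/2}$.*

*Proof.* Use one unit vector $x$ in every example. Both models contain hypotheses with $F_h(x)=0$ and with $F_h(x)=1$.

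Online, take independent uniform labels. The learner has expected gain zero. The best hypothesis has expected gain at least $\mathbb E(\sum_ty_t)_+\ge\frac12\sqrt{n/3}$.

Offline, let the labels have mean $\pm\theta$, where $\theta=1/(4\sqrt n)$. Let $v_\pm$ be the learner's expected prediction in the two cases. The two sample laws have KL divergence at most $3n\theta^2$, so $v_+-v_-\le2\sqrt{3/32}<2/3$. The two excess risks sum to at least $\theta(1-v_+)+\theta v_-\ge\theta/3$. ∎

**Lemma 3.** *Suppose a $(K,\gamma,\lambda)$-test family exists with $\gamma\le K^{-1/2}$. Then every learner in Theorem 1 satisfies*
$$\mathrm{err}\gtrsim\min\Big\{\gamma,\ \frac{\gamma^2K}{\lambda\kappa n}\Big\}.$$

*Proof.* Let $m=\lceil(4\lambda\kappa n/(\gamma K))^2\rceil$, so that
$$\lambda\kappa n\le\gamma K\sqrt m/4.\tag{2}$$
It suffices to show $\mathrm{err}\gtrsim\gamma/\sqrt m$. If $Km>n$, then $\gamma/\sqrt m\le n^{-1/2}$ and Lemma 2 applies. So assume $Km\le n$.

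*Online learners.* Form $Km$ consecutive blocks of length $n_0=\lfloor n/(Km)\rfloor$, indexed by $(j,i)\in[K]\times[m]$. Draw independent uniform signs $\xi_{j,i}$. In block $(j,i)$, draw the examples independently from $\mu_{j,\xi_{j,i}}$. Use $x=0$ in the remaining rounds.

Let $s_j$ be the sign of $\sum_i\xi_{j,i}$, with ties broken arbitrarily. The expected total gain of $h_s$ is at least $n_0\gamma K\sqrt{m/3}$.

Now let $t$ lie in a block with index $j$, sign $\xi$ and first round $t_0$. Since $P_{t_0}$ is independent of $\xi$, the learner's expected gain in round $t$ is
$$\mathbb E\langle P_t,g_{j,\xi}\rangle\le\mathbb E[\xi\langle P_t,f_j\rangle]=\mathbb E[\xi\langle P_t-P_{t_0},f_j\rangle]\le\lambda\,\mathbb E\,W(P_t,P_{t_0}).$$
The last distance is at most the movement within the block. Hence the learner's expected total gain is at most $n_0\lambda\kappa n$. By (2), the expected regret is at least
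$$n_0\gamma K\sqrt m\,\big(1/\sqrt3-1/4\big)\gtrsim n\gamma/\sqrt m.$$

*Offline learners.* Let $\theta=m^{-1/2}$. To sample from $\mathcal D_s$, choose $j$ uniformly, choose a sign $\xi$ with mean $\theta s_j$, and draw from $\mu_{j,\xi}$. Under $\mathcal D_s$, the expected gain of $h_s$ is $\theta\gamma$. That of any $h$ is at most $\frac\theta K\sum_js_jf_j(h)$.

Let $\bar P_s$ be the law of the learner's output under $\mathcal D_s^n$. If $s$ and $s'$ differ only at $j$, the two samples can be coupled to differ in at most $\theta n/K$ positions on average. Stability then gives
$$|\langle\bar P_s-\bar P_{s'},f_j\rangle|\le\lambda\kappa n\theta/K.$$
Pairing each $s$ with $s'$ shows that, for uniform $s$, the learner's expected gain is at most $\theta^2\lambda\kappa n/(2K)$. By (2) this is at most $\theta\gamma/8$. So the excess risk is at least $7\theta\gamma/8$ for some $s$. ∎

The next lemma converts functions into distributions of examples. Say that $g:\mathbb R^d\to\mathbb R$ has *weight* at most $\Lambda$ if it is a finite sum
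$$g(w)=\sum_l\alpha_l(w\cdot x_l)_+\qquad\text{with}\qquad\sum_l|\alpha_l|\|x_l\|\le\Lambda.$$
Both $w\cdot x$ and $|w\cdot x|$ have weight at most $2\|x\|$.

**Lemma 4.** *If $g$ has weight at most $\Lambda$, there is a distribution on $\mathcal Z$ under which a neuron $w$ has expected gain $g(w)/\Lambda$, and a network has expected gain $\sum_ia_ig(w_i)/\Lambda$.*

*Proof.* For each nonzero term, put mass $|\alpha_l|\|x_l\|/\Lambda$ on $(x_l/\|x_l\|,\operatorname{sign}\alpha_l)$. Put the remaining mass on $(0,1)$. ∎

Both constructions below use $N+1\le d$ coordinates of a vector $w$, written $w(0),w(1),\dots,w(N)$. For a set or tuple $T$ of indices in $[N]$, put $w(T)=\sum_{i\in T}w(i)$, counted with multiplicity. Since our units have no bias, we measure thresholds in multiples of
$$u=u(w):=w(0)/\sqrt N.$$

### 4.2 Networks and Reed–Muller Codes

**Lemma 5.** *Let $b\ge2$, $q=2^b$ and $N=q^b<d$. Networks of every width have a test family with*
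$$N/(2b)^b\le K\le N,\qquad\gamma=\frac1{8q^2\sqrt{2N}},\qquad\lambda=\frac2{\sqrt N}.$$

*Proof.* **The code.** Identify $[N]$ with $\mathbb F_q^b$. Fix $U\subset\mathbb F_q$ of size $\lceil q/(2b)\rceil$, and index the family by $j\in U^b$. Let $\mathrm{tr}:\mathbb F_q\to\mathbb F_2$ be additive and onto.

Given signs $(s_j)_{j\in U^b}$, interpolate a polynomial $R$ with individual degrees below $|U|$ such that $(-1)^{\mathrm{tr}R(j)}=s_j$. Its total degree is less than $q/2\le q-2$. Put $\chi(i)=\mathrm{tr}R(i)\in\{0,1\}$.

We have $\sum_{t\in\mathbb F_q}t^l=0$ for $0\le l\le q-2$, so $R$ sums to zero on every line. Let $\mathcal T_j$ be the set of lines through $j$, each with $j$ removed. These sets partition $[N]\setminus\{j\}$, there are at least $N/q$ of them, and
$$(-1)^{\chi(T)}=s_j\qquad(T\in\mathcal T_j).\tag{3}$$

**The decoder.** Define the triangular wave
$$\omega(v,u)=u-2v+4\sum_{l=1}^{q-1}(-1)^{l+1}(v-lu)_+.$$
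For $u>0$, its slopes on $[0,u],[u,2u],\dots$ alternate between $-2$ and $2$. Hence $\omega(lu,u)=(-1)^lu$ for integers $0\le l<q$. On all of $\mathbb R^2$, it is $4q$-Lipschitz in $v$ and $2q^2$-Lipschitz in $u$. Set
$$G_j(w)=\operatorname*{avg}_{T\in\mathcal T_j}\omega\big(w(T),u(w)\big).$$
Every linear form in this expression has norm at most $2q$. So $G_j$ has weight at most $4q+8q(q-1)\le\Lambda:=8q^2$. Since the sets $T$ are disjoint,
$$\operatorname*{avg}_T|w(T)-w'(T)|\le\frac qN\sum_{i=1}^N|w(i)-w'(i)|\le\frac{q\|w-w'\|}{\sqrt N}.$$
Thus $G_j$ is $6q^2/\sqrt N$-Lipschitz. Also $G_j(0)=0$.

**The family.** Apply Lemma 4 to $\xi G_j$. This gives $g_{j,\xi}=\xi f_j$, where $f_j(h)=\sum_ia_iG_j(w_i)/\Lambda$. By Cauchy–Schwarz,
$$|f_j(h)-f_j(h')|\le\frac1{\sqrt N}\sum_i\big(|a_i-a_i'|\|w_i\|+|a_i'|\|w_i-w_i'\|\big)\le\frac{2\|h-h'\|}{\sqrt N}.$$
Let $h_s$ have one nonzero unit, with $a_1=1$ and $w_1=(1/\sqrt2,\ \chi/\sqrt{2N})$, padded with zeros. Then $\|w_1\|\le1$, $u=1/\sqrt{2N}$ and $w_1(T)=\chi(T)u$. By (3), $f_j(h_s)=\gamma s_j$. ∎

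### 4.3 A Single Neuron and Nested Codes

Let $N=2^L$, with $L$ larger than an absolute constant, and let $q$ be the power of two in $[L^{5/4},2L^{5/4})$. An *interval of level $i$* is a dyadic interval of $[N]$ of length $2^iq$. Sums over $I\ni j$ run over the intervals of level at least one that contain $j$. There are at most $L$ of these.

**Lemma 6.** *There are lists $\mathcal T_I$ of $q$-tuples from $I$, one for each interval of level at least one, with the following properties.*

1. *For every $v\in\{0,\pm1\}^N$ and $j\in[N]$,*
$$|v(j)|\le12\sum_{I\ni j}\operatorname*{avg}_{T\in\mathcal T_I}|v(T)|+\frac qN\|v\|_1.\tag{4}$$
2. *There are integers $|\sigma_T|\le q$ such that the code*
$$\mathcal C=\{\chi\in\{\pm1\}^N:\chi(T)=\sigma_T\text{ for every listed }T\}$$
*realizes all sign patterns on a set $U$ of at least $N/10$ coordinates.*

*Proof.* For $I$ of level $i$, draw $m_i=\lceil100\cdot2^i\ln(eq)\rceil$ independent uniform tuples from $I^q$. Consider $E\subset I$ with $2^{i-1}\le|E|<2^i$. Its density $\theta$ lies in $[1/(2q),1/q)$. A tuple has exactly one entry in $E$ with probability
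$$q\theta(1-\theta)^{q-1}\ge1/(2e)>1/6.$$
By Hoeffding's inequality, the fraction of such tuples is below $1/12$ with probability at most $e^{-m_i/72}$. There are at most $(eq)^{2^i}$ sets $E$. We may therefore fix $\mathcal T_I$ so that the fraction is at least $1/12$ for all of them.

To prove (4), let $E$ be the support of $v$. We may assume $j\in E$ and $|E|<N/q$, since otherwise (4) is immediate. Let $I_0\subset I_1\subset\dots\subset[N]$ be the intervals containing $j$. Take the first $i$ with $|E\cap I_i|<2^i$. It exists because $|E|<N/q$, and $i\ge1$ because $j\in E$. Moreover,
$$|E\cap I_i|\ge|E\cap I_{i-1}|\ge2^{i-1}.$$
Hence $|v(T)|=1$ for at least a twelfth of the tuples in $\mathcal T_{I_i}$, which gives (4).

There are at most $101LN\ln(eq)/q$ tuples in all. For each, $\chi(T)$ takes at most $q+1$ values as $\chi$ ranges over $\{\pm1\}^N$. Since $q\ge L^{5/4}$ and $L$ is large, the vector of all these sums takes at most $2^{N/2}$ values. One of its fibers has size at least $2^{N/2}$, and the Sauer–Shelah lemma gives $U$. ∎

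The learner is not confined to codewords, so we must extend (4) to real vectors.

**Lemma 7.** *If $N<d$, the neuron has a test family with*
$$N/10\le K\le N,\qquad\gamma=\frac1{\Lambda\sqrt{2N}},\qquad\lambda=\frac1{\sqrt N},\qquad\text{where }\Lambda=200qL.$$

*Proof.* **Penalties.** The distance from $w(i)$ to $\{\pm u\}$ is
$$\varepsilon_i(w)=|w(i)-u|+|w(i)+u|-|w(i)|-|u|.$$
This function has weight at most $10$. Define
$$p_T(w)=|w(T)-\sigma_Tu|+\sum_{i\in T}\varepsilon_i(w),$$
$$\pi_j(w)=\varepsilon_j(w)+\frac qN\sum_{i=1}^N\varepsilon_i(w)+12\sum_{I\ni j}\operatorname*{avg}_{T\in\mathcal T_I}p_T(w).$$
Each $p_T$ has weight at most $14q$. So $\pm w(j)-\pi_j(w)$ has weight at most $12+10q+168qL\le\Lambda$.

**The main inequality.** We claim that, for all $w,w'\in\mathbb R^d$,
$$|w(j)-w'(j)|\le\pi_j(w)+\pi_j(w')+\Lambda\delta,\qquad\text{where }\delta=\|w-w'\|/\sqrt N.\tag{5}$$
Write $u'=u(w')$, so that $|u-u'|\le\delta$. Choose sign vectors $\chi,\chi'$ with
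$$|w(i)-u\chi(i)|=\varepsilon_i(w),\qquad|w'(i)-u'\chi'(i)|=\varepsilon_i(w').$$
Put $v=u(\chi-\chi')$. For each $i$,
$$\big|v(i)-(w(i)-w'(i))\big|\le\varepsilon_i(w)+\varepsilon_i(w')+\delta.$$
Together with $|\sigma_T|\le q$, this yields
$$\begin{aligned}|w(j)-w'(j)|&\le|v(j)|+\varepsilon_j(w)+\varepsilon_j(w')+\delta,\\ |v(T)|&\le p_T(w)+p_T(w')+2q\delta,\\ \tfrac1N\|v\|_1&\le\tfrac1N\textstyle\sum_i\big(\varepsilon_i(w)+\varepsilon_i(w')\big)+2\delta.\end{aligned}$$
The entries of $v$ lie in $\{0,\pm2u\}$, so (4) applies to $v$ by homogeneity. Combining these four inequalities proves (5), because $1+24qL+2q\le\Lambda$.

**The family.** For $j\in U$, set
$$f_j(w)=\inf_{w'}\Big\{\frac{w'(j)+\pi_j(w')}\Lambda+\frac{\|w-w'\|}{\sqrt N}\Big\}.$$
Inequality (5) and the choice $w'=w$ give
$$w(j)-\pi_j(w)\le\Lambda f_j(w)\le w(j)+\pi_j(w).$$
In particular $f_j$ is finite, and it is $N^{-1/2}$-Lipschitz as an infimum of such functions. Lemma 4 provides distributions with
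$$g_{j,\xi}(w)=\frac{\xi w(j)-\pi_j(w)}\Lambda\le\xi f_j(w).$$
Given $s\in\{\pm1\}^U$, choose $\chi\in\mathcal C$ extending $s$, and let $h_s=(1/\sqrt2,\ \chi/\sqrt{2N})$, padded with zeros. This is a unit vector at which every penalty vanishes. Hence $g_{j,\xi}(h_s)=\gamma\xi s_j$. ∎

*Proof of Theorem 1.* If $\kappa>1$, then $r\le2/\sqrt n$ and Lemma 2 suffices. Otherwise put $M=\min\{d,\kappa n\}\le n$. In view of Lemma 2, it remains to prove
$$\mathrm{err}\gtrsim\frac1{\Gamma_n}\min\Big\{1,\frac{\sqrt M}{\kappa n}\Big\}.\tag{6}$$

Suppose first that $M$ is below an absolute constant. Fix a unit vector $x$, and let $\mu_{1,\xi}$ be uniform on $\{(x,\xi),(-x,-\xi)\}$. Take $f_1(h)=\frac12(F_h(x)-F_h(-x))$, and let $h_s$ be the single unit with weight vector $sx$. This is a $(1,\frac12,\sqrt2)$-test family, and Lemma 3 gives (6).

For larger $M$ and the neuron, take the power of two $N\in[M/2,M)$. Since $N\le\kappa n$, Lemmas 3 and 7 give $\mathrm{err}\gtrsim\sqrt N/(\Lambda^2\kappa n)$. Now (6) follows from $\Lambda^2\lesssim\log^{9/2}n$.

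For networks, take the largest $b$ with $N=2^{b^2}<M$. Then $N\ge M/2^{2b+1}$ and $b\le\sqrt{\log_2n}$. Lemmas 3 and 5 give
$$\mathrm{err}\gtrsim\frac{\sqrt N}{2^{4b}(2b)^b\,\kappa n},$$
which implies (6). ∎

## 5 Matching Upper Bounds

**Theorem 8 (Upper bound).** *In either model, for every $\kappa>0$, there are a $\kappa$-stable offline learner and, for every $\mathcal D$, a $\kappa$-stable online learner with*
$$\mathrm{err}\lesssim r(n,d,\kappa)\log^{5/2}n.$$

The learners use single units only. Let $\mathcal N\subset\mathbb B$ be a $1/n$-net of size at most $(3n)^d$. Put $\Omega=\{1\}\times\mathcal N$ for the neuron and $\Omega=\{\pm1\}\times\mathcal N$ for networks. We identify $(a,w)\in\Omega$ with the hypothesis $a(w\cdot x)_+$.

Every network function is a convex combination of signed units with weights in $\mathbb B$. Therefore, restricting the comparator to $\Omega$ costs at most $2/n$ in average regret and $1/n$ in excess risk.

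Let
$$V=d\ln(6n)\ge\ln|\Omega|,\qquad J=\lceil\log_2n\rceil+1,$$
and let $G$ be a standard Gaussian vector in $\mathbb R^d$. For a distribution $P$ on $\Omega$, let $P^{(i)}$ be the law of $(a,w+2^{-i}G)$, where $(a,w)\sim P$. Let $\nu_i$ be the law of a uniform sign paired with $2^{-i}G$. For $\eta\ge1/n$, define
$$\Psi(P)=\frac1\eta\Big[\frac{\mathrm{KL}(P\|\mathrm{Unif}(\Omega))}V+J\sum_{i=0}^{J-1}4^{-i}\,\mathrm{KL}(P^{(i)}\|\nu_i)\Big].$$
By convexity, $\mathrm{KL}(P^{(i)}\|\nu_i)\le\ln2+4^i/2$. Hence $0\le\Psi\le3J^2/\eta$.

To analyze $\Psi$ we need two lemmas about the distances
$$\Delta(P,Q)=\sup_{x\in\mathbb B}|\langle P-Q,F_\cdot(x)\rangle|,\qquad X(P,Q)=\sum_{i=0}^{J-1}2^{-i}d_{\rm TV}(P^{(i)},Q^{(i)}).$$

**Lemma 9.** $\Delta(P,Q)\le3X(P,Q)+2/n$.

*Proof.* Fix $x$ and let $\psi(a,w)=a\min\{1,(w\cdot x)_+\}$, which agrees with $F_\cdot(x)$ on $\Omega$. Put $\psi_\sigma(a,w)=\mathbb E\,\psi(a,w+\sigma G)$. Then
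$$|\psi-\psi_\sigma|\le\sigma\,\mathbb E|G\cdot x|\le\sqrt{2/\pi}\,\sigma.$$
With $\sigma_i=2^{-i}$, write
$$\psi=\psi_{\sigma_0}+\sum_{i=1}^{J-1}(\psi_{\sigma_i}-\psi_{\sigma_{i-1}})+(\psi-\psi_{\sigma_{J-1}}).$$
Against $P-Q$, the first term contributes at most $2d_{\rm TV}(P^{(0)},Q^{(0)})$ and the last at most $2/n$. Since $\sigma_{i-1}^2=\sigma_i^2+3\sigma_i^2$, each middle term satisfies
$$|\langle P-Q,\psi_{\sigma_i}-\psi_{\sigma_{i-1}}\rangle|=|\langle P^{(i)}-Q^{(i)},\psi-\psi_{\sqrt3\sigma_i}\rangle|\le3\sigma_i\,d_{\rm TV}(P^{(i)},Q^{(i)}).$$
Summing these bounds proves the lemma. ∎

**Lemma 10.** *Let $f$ be any function on $\Omega$. Let $c$ be either a cost $c_t$ or a difference $\ell(\cdot,z')-\ell(\cdot,z)$. If $P$ minimizes $\langle\cdot,f\rangle+\Psi$ and $Q$ minimizes $\langle\cdot,f+c\rangle+\Psi$, then*
$$\Delta(P,Q)\le8\eta,\qquad d_{\rm TV}(P,Q)\le\tfrac54\eta\sqrt V.$$

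*Proof.* For $R=(1-\theta)P+\theta Q$ and a reference measure $\nu$, Pinsker's inequality gives
$$\begin{aligned}(1-\theta)\mathrm{KL}(P\|\nu)+\theta\,\mathrm{KL}(Q\|\nu)-\mathrm{KL}(R\|\nu)&=(1-\theta)\mathrm{KL}(P\|R)+\theta\,\mathrm{KL}(Q\|R)\\&\ge2\theta(1-\theta)d_{\rm TV}(P,Q)^2.\end{aligned}$$
Smoothing is linear, so the same inequality applies to every term of $\Psi$.

Write $X=X(P,Q)$ and $Y=d_{\rm TV}(P,Q)$. Use the minimality of $P$, let $\theta\to0$, and apply Cauchy–Schwarz to the sum over scales. It follows that the first objective is larger at $Q$ than at $P$ by at least $\frac2\eta(Y^2/V+X^2)$. Adding the corresponding statement for the second objective gives
$$\frac4\eta\Big(\frac{Y^2}V+X^2\Big)\le\langle P-Q,c\rangle\le2\Delta(P,Q)\le6X+4\eta.$$
Thus $X\le2\eta$, and Lemma 9 gives $\Delta\le8\eta$. Also
$$4Y^2/V\le6\eta X-4X^2+4\eta^2\le25\eta^2/4,$$
which is the second claim. ∎

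*Proof of Theorem 8.* Fix $p\in(0,1]$, and let $I_1,\dots,I_n$ be independent Bernoulli variables with mean $p$.

*Online learner.* Let $Q_t$ minimize $\sum_{s<t}I_s\langle\cdot,c_s\rangle+\Psi$, and play $P_t=\mathbb E_IQ_t$. We have $Q_{t+1}=Q_t$ unless $I_t=1$. By Lemma 10 and $W\le3d_{\rm TV}$, the stability parameter is at most
$$p\min\{3,\ 4\eta\sqrt V\}.\tag{7}$$
For $h\in\Omega$, the be-the-leader inequality gives
$$\sum_tI_t\big(\langle Q_t,c_t\rangle-c_t(h)\big)\le\frac{3J^2}\eta+\sum_tI_t\langle Q_t-Q_{t+1},c_t\rangle\le\frac{3J^2}\eta+16\eta\sum_tI_t.$$
Take expectations, using that $I_t$ is independent of $Q_t$, and add the error of the net. This yields
$$\mathrm{err}(\mathcal L)\le\frac{3J^2}{p\eta n}+18\eta.\tag{8}$$

*Offline learner.* Let $Q$ minimize $\sum_tI_t\langle\cdot,\ell(\cdot,Z_t)\rangle+\Psi$, and output $\mathbb E_IQ$. Its stability parameter is again at most (7).

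Condition on the $I_t$, and suppose that $m\ge1$ examples are retained. On these examples, the average loss of $Q$ is within $3J^2/(\eta m)$ of the best in $\Omega$. Replacing one retained example changes every loss of $Q$ by at most $8\eta$. Exchanging that example with an independent test example therefore bounds the expected generalization gap by $8\eta$.

For $\eta\le1$, the conditional excess risk is thus at most $6J^2/(\eta(m+1))+9\eta$, and this bound also holds when $m=0$. Since $\mathbb E\frac1{m+1}\le\frac1{pn}$, inequality (8) holds for $A$ with $6$ in place of $3$.

*Parameters.* We may assume $\kappa\le1$, because $r(n,d,1)\le2/\sqrt n$. There are three choices, each $\kappa$-stable.

- A constant learner has $\mathrm{err}\le4$.
- If $\kappa n\ge1$, take $p=\kappa/3$ and $\eta=(\kappa n)^{-1/2}$. Then $\mathrm{err}\lesssim J^2/\sqrt{\kappa n}$.
- If $\kappa n\ge4\sqrt V$, take $p=1$ and $\eta=\min\{n^{-1/2},\kappa/(4\sqrt V)\}$. Then $\mathrm{err}\lesssim J^2\big(n^{-1/2}+\sqrt V/(\kappa n)\big)$.

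When either condition fails, the constant learner already satisfies the corresponding bound. Taking the best choice proves the theorem. ∎

## 6 Applications: Limits of Stability-Based Generalization Bounds

To obtain an explicit bound from (1), one inserts a regret guarantee. The best result available from worst-case guarantees is
$$\mathcal B_\tau:=\inf\Big\{\mathrm{err}(\mathcal L)+\frac{2\tau G_{\mathcal H}}n\sum_{t=1}^n\kappa(t)\Big\}.$$
The infimum is over all online learners and all stability sequences valid for them.

**Corollary 11 (Limit of the framework).** *Let $\mathcal D$ be balanced and $1\le\tau\le n$. Put $\rho=\min\{(\tau/n)^{1/3},\ d^{1/4}\sqrt{\tau/n}\}$. In either model,*
$$\rho/\Gamma_n\le\mathcal B_\tau\le C\rho\log^{5/2}n.$$

*Proof.* Let $\kappa$ be the average of the $\kappa(t)$, with $\kappa=0$ treated as a limit. By Theorem 1, the expression in braces is at least $(r(n,d,\kappa)+\tau\kappa)/\Gamma_n$. The lower bound follows from $\rho\le1$ and
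$$(\kappa n)^{-1/2}+\tau\kappa\ge(\tau/n)^{1/3},\qquad\frac{\sqrt d}{\kappa n}+\tau\kappa\ge d^{1/4}\sqrt{\tau/n}.$$
For the upper bound, apply Theorem 8 with $\kappa=\rho/\tau$, for which $r(n,d,\kappa)\le2\rho$. ∎

The true generalization error is smaller. The rate below is the familiar one for norm-bounded models. We include a proof because it locates the loss: it is the argument of [1, 4], with the distance $\Delta$ between average predictions in place of $W$.

**Proposition 12.** *In either model, for every process, every offline learner and $1\le\tau\le n$,*
$$\mathbb E\,\overline{\rm gen}(A,S_n)\le C\log n\,\sqrt{\tau/n}+\beta(\tau+1).$$

*Proof.* Use the online learner of Section 5 with $p=1$ and $\eta=J/\sqrt{\tau n}$. By the definition of regret,
$$\overline{\rm gen}(A,S_n)\le\mathrm{err}(\mathcal L)-\frac1n\sum_t\langle P_t,c_t\rangle.$$
For $t\ge\tau+2$, Lemma 10 gives $|\langle P_t-P_{t-\tau},c_t\rangle|\le16\eta\tau$. The distribution $P_{t-\tau}$ depends only on $Z_1,\dots,Z_{t-\tau-1}$, and $|yF_h|\le1$. Hence $-\mathbb E\langle P_{t-\tau},c_t\rangle\le\beta(\tau+1)$. Each earlier round contributes at most $2$ to the sum. Combining these estimates with (8) proves the claim. ∎

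For a concrete example, draw independent examples from a balanced, non-atomic $\mathcal D$ and list each one twice. Then $\beta(1)=2$ and $\beta(2)=0$, so (1) is informative only for $\tau\ge1$. Every offline learner has expected generalization error $\tilde O(n^{-1/2})$. Yet for $d\ge n^{2/3}$, we have $\mathcal B_\tau\ge n^{-1/3}/\Gamma_n$ at every such lag.

*Remark (Changing the metric).* For the neuron, no other metric on $\mathcal H$ helps. The identity $w\cdot x=F_w(x)-F_w(-x)$ gives
$$\|w-w'\|\le2\sup_z|\ell(w,z)-\ell(w',z)|.$$
So, for any metric in which the loss is $G_{\mathcal H}$-Lipschitz, $G_{\mathcal H}W$ is at least half the Euclidean Wasserstein distance.

*Remark (Scope).* Corollary 11 concerns worst-case regret on the given hypothesis space, and both qualifications are needed. The realized regret of a constant learner is essentially $n$ times the generalization error, so inserting it in (1) is accurate but circular. Also, one can enlarge $\mathcal H$ to all mixtures of units, with the uniform distance between functions as the metric. This turns $\Delta$-stability into Wasserstein stability of point masses and recovers the rate of Proposition 12.

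Placing the stability requirement on the offline learner leads to the same barrier, even on i.i.d. data.

**Corollary 13 (Accurate offline learners are unstable).** *Every $\kappa$-stable offline learner satisfies*
$$\mathrm{err}(A)+\kappa\ge\min\{n^{-1/3},\ d^{1/4}n^{-1/2}\}/\Gamma_n.$$
*If $\mathrm{err}(A)\le\alpha/\sqrt n$ with $1\le\alpha<\sqrt n/\Gamma_n$, then $\kappa\ge\min\{1,\sqrt{d/n}\}/(\alpha\Gamma_n)^2$.*

*Proof.* The first claim follows from part 2 of Theorem 1 and the calculation in Corollary 11 with $\tau=1$. Under the second hypothesis, Theorem 1 shows that one of $(\kappa n)^{-1/2}$ and $\sqrt d/(\kappa n)$ is at most $\alpha\Gamma_n/\sqrt n$. Solving for $\kappa$ gives the claim. ∎

A parameter-stability analysis bounds the excess risk by a nonnegative optimization term plus $G_{\mathcal H}\kappa$. A distribution-free bound of this kind is at least $\max\{\mathrm{err}(A),\kappa\}$. For ReLU models with $d\ge n^{2/3}$, it therefore cannot beat $n^{-1/3-o(1)}$, whatever the algorithm.

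## 7 Discussion and Future Work

We have determined the price of Wasserstein stability for ReLU neurons and two-layer ReLU networks, up to subpolynomial factors. The learners of Theorem 8 are in fact stable in total variation; in particular, the offline one is $(0,\kappa)$-differentially private. For these models, allowing a learner to move by small distances is thus essentially no better than allowing it to jump with small probability. This is a concrete instance of the connection with privacy suggested in [1].

Three questions remain open. First, our constructions use the corner of the ReLU at scale $N^{-1/2}$, and we do not know the trade-off for a fixed smooth activation. Second, the costs $\ell(\cdot,z)-\ell_{\mathcal D}$ need not be convex even when $\ell$ is, so stability might also have a price for linear prediction with the hinge loss. Third, it would be interesting to know whether the factor $n^{o(1)}$ for networks can be made polylogarithmic without constructing better locally decodable codes.
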